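# Sharp Limits on Measuring the Book-to-Market Factor in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagannathan, Liao and Neuhierl forecast the stock index with a beta-weighted average of book-to-market ratios. They estimate this factor from $N$ firms with squared error of order $1/N$, however short the sample, assuming that characteristics determine the betas and that idiosyncratic book-to-market shocks are unpredictable. We determine what is attainable when both assumptions are dropped. Our model has one factor per panel, i.i.d. firms, unpredictable return shocks, bounded fourth moments, and a bounded stock factor that does not stay near zero. Only the current beta must be exogenous, and betas have mean-square Hölder exponent $\alpha$ on a time scale of $T$ months. At the worst date, the minimax squared error of a real-time estimator is of order $1/N+T^{-2\alpha/(2\alpha+1)}$. On average over $T$ dates, the second term is replaced by its square if $\alpha>1/2$, by $(\log T)^2/T$ if $\alpha=1/2$, and by $T^{-2\alpha}$ if $\alpha<1/2$. A cross-sectional regression on lagged returns and lagged ratios attains the average rate without knowing $\alpha$.

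Key words: valuation factor, invalid instruments, time-varying betas, minimax lower bounds

## 1 Introduction

This paper determines how accurately a valuation factor can be measured at the moment it is needed for a forecast. The factor is the cross-sectional average of book-to-market ratios weighted by stock betas. Polk et al. (2006) used the association between valuations and betas to predict the equity premium. Jagannathan, Liao and Neuhierl (henceforth JLN) interpret the betas as instruments and learn them by neural networks. Their central finding is that the resulting factor has squared error of order $1/N$ regardless of the length of the time series.

Two assumptions support that finding. Betas are exact functions of observed characteristics, and the idiosyncratic part of book-to-market is unpredictable. Both are demanding. The price is the denominator of the ratio, so return shocks can remain in it for years. The same shocks contaminate estimated betas and price-based characteristics such as size and momentum.

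We drop both assumptions in a one-factor model with i.i.d. firms. We keep the relevance and exogeneity of the current beta and the unpredictability of return shocks. We also impose moment bounds and require a bounded stock factor that does not stay near zero. Book-to-market ratios may otherwise depend on the past in any way. When betas have mean-square smoothness $\alpha$ on a time scale of $T$ months, the minimax squared error is of order $1/N$ plus the following term.

| Betas | Worst date | Average over dates |
|---|---|---|
| constant | $T^{-1}$ | $T^{-2}$ |
| $\alpha>1/2$ | $T^{-2\alpha/(2\alpha+1)}$ | $T^{-4\alpha/(2\alpha+1)}$ |
| $\alpha=1/2$ | $T^{-1/2}$ | $(\log T)^2/T$ |
| $\alpha<1/2$ | $T^{-2\alpha/(2\alpha+1)}$ | $T^{-2\alpha}$ |

The first column shows that JLN's small-$T$ guarantee does not extend to this model, even with an infinite cross-section. The second shows that large errors cannot keep recurring. A ratio can mislead the forecaster only if it contains new information about betas, and subsequent returns expose that information. An estimator that uses it is not misled in the same way again.

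Existing guarantees restrict the dependence that we leave free. Bai (2003) obtains squared error $1/N+1/T^2$ for principal components with constant loadings and weakly dependent errors, and Su and Wang (2017) allow smooth loadings. Fan et al. (2016) use exogenous characteristics. Fan and Liao (2022) use weights independent of the errors, and Jegadeesh et al. (2019) use betas from disjoint samples as instruments. With constant betas, we recover Bai's rate on average without weak dependence and show that it is optimal in our model. The impossibility results of Zhu (2019) and Bernstein et al. (2026) concern different obstacles, namely weak factors and rotation error.

Several of our tools are classical. The worst-date exponent is that of nonparametric regression (Stone, 1980). Lags serve as panel instruments in Holtz-Eakin et al. (1988), although ours need not be valid. Our argument for constant betas is the one behind noise-free loss bounds in online linear prediction; see Cesa-Bianchi et al. (1996). For moving betas we use the dyadic decomposition of Rademacher (1922) and Menchoff (1923). Jacobsen and Orabona (2024) use a related decomposition in online learning. Our sharp constant involves the factor $(\log n)/\pi$ known from triangular truncation (Mathias, 1993). To our knowledge, the average rates, the matching constructions and the transition at $\alpha=1/2$ are new.

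**Notation**

For $a,b\in\mathbb R^N$, let $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\bar a=N^{-1}\sum_i a_i$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The positive constants $c,C$ depend only on the constants $(\alpha,k,c_0,C_0)$ in our assumptions. We write $A\asymp B$ if $cB\le A\le CB$.

## 2 The Model

For firms $i\le N$ and dates $t\le 2T$, we observe returns $x_{i,t}$ and book-to-market ratios $v_{i,t}$:

$$x_{i,t}=\beta_{i,t}f_t+u_{i,t},\qquad v_{i,t}=\lambda_{i,t}g_t+\eta_{i,t}.\tag{2.1}$$

The scalar factors $f_t,g_t$ are unobserved, and we treat their paths as nonrandom. Our $\beta_{i,t}$ is JLN's $\beta_{i,t-1}$. There are three main assumptions, stated formally in Appendix A.1.

First, $u_{i,t}$ has mean zero given the firm's past data and its betas through date $t$. It may be correlated with current and future ratios.

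Second, the current beta is a relevant and exogenous instrument:

$$\mathbb E\beta_{i,t}=1,\qquad \mathbb E\beta_{i,t}\lambda_{i,t}=1,\qquad \mathbb E\beta_{i,t}\eta_{i,t}=0.\tag{2.2}$$

The first two equalities fix the scales of the factors. It follows that

$$g_t=\mathbb E\beta_{i,t}v_{i,t},$$

which is the population version of JLN's predictor, up to the normalization of the betas.

Third, $\beta_{i,t}$ is a function of $t/T$ with mean-square Hölder exponent $\alpha$. The counterpart of JLN's smoothness condition is $\alpha=2$. Random-walk betas have $\alpha=1/2$, and $\alpha=\infty$ denotes constant betas. Put

$$\nu=T^{-2\alpha/(2\alpha+1)},\qquad\text{with }\nu=1/T\text{ if }\alpha=\infty.$$

We also assume that any $k$ consecutive dates include one with $|f_t|\ge c_0$. Let $\mathcal P_\alpha$ be the resulting class of models.

A *real-time estimator* computes each $\widehat g_t$ from data through date $t$. The first $T$ dates are for training only. Taking infima over all real-time estimators, define

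$$\mathcal R_{\max}=\inf_{\widehat g}\sup_{\mathcal P_\alpha}\max_{T<t\le2T}\mathbb E(\widehat g_t-g_t)^2,\qquad
\mathcal R_{\rm avg}=\inf_{\widehat g}\sup_{\mathcal P_\alpha}\frac1T\sum_{t=T+1}^{2T}\mathbb E(\widehat g_t-g_t)^2 .$$

If the betas were observed, $\langle\beta_t,v_t\rangle$ would make both risks $O(1/N)$.

## 3 The Lag-Projection Estimator

### 3.1 Hindsight versus real time

Suppose the betas are constant. Then $\mathbb E x_{i,t+1}v_{i,t}=f_{t+1}g_t$, so next month's return is a valid instrument. The difficulty is that the forecast is due before that return arrives. For $s\le t$,

$$\mathbb E x_{i,s}v_{i,t}=f_sg_t+\mathbb E u_{i,s}v_{i,t},$$

and every available return brings an unknown bias of its own.

### 3.2 Formal algorithm

**Algorithm.** Let $L=\min(T,\lfloor\sqrt N\rfloor)$. Divide the dates $T+1,\dots,2T$ into consecutive blocks of length $L$, the last possibly shorter. For $t$ in the block that starts at $t_0+1$, proceed as follows.

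**step I (Lags)** Let $\Pi_t$ be the orthogonal projection in $\mathbb R^N$ onto the span of
$$\{x_s,v_s:\ t_0-L<s\le t-k\}.$$

**step II (Fitted returns)** Compute $\Pi_tx_s$ for $t-k<s\le t$.

**step III (Factor)** Set
$$\widehat g_t=\frac{\sum_{s=t-k+1}^t\bar x_s\langle\Pi_tx_s,v_t\rangle}{\sum_{s=t-k+1}^t\bar x_s^2},\tag{3.1}$$
truncated to $[-C_0,C_0]$, with $0/0=0$.

For $k=1$, this is the estimator in Section 3.3 of JLN, up to scale, with least squares on lags replacing the network. The bound $L\le\sqrt N$ controls the many-instrument bias of Bekker (1994). The algorithm does not use $\alpha$.

### 3.3 An illustrative example

With constant betas and an infinite cross-section, the problem has an exact solution.

**Proposition 1.** *Let $t$ range over all positive integers, let the $f_t$ be known and nonzero, and let $T\ge2$. Consider all models satisfying Assumption 1 with constant betas, $\operatorname{Var}(\beta_i)\le1$, $\mathbb Eu_{i,t}^2\le1$ and $\mathbb Ev_{i,t}^2\le1$. Suppose $\widehat g_t$ may depend on the population distribution of $(x_{i,s},v_{i,s})_{s\le t}$. Then, with $F=\sum_{s\le T}f_s^2$,*

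$$\inf_{\widehat g}\sup\,(\widehat g_T-g_T)^2=\inf_{\widehat g}\sup\sum_{t=T}^\infty(\widehat g_t-g_t)^2=\frac1{1+F}.$$

Thus the entire future costs no more than a single date. For the lower bound, let $\lambda_i=\beta_i-1$ and the $u_{i,s}$ be independent standard normals. Set $v_{i,s}=0$ for $s\ne T$, and

$$g_T=\frac{\pm1}{\sqrt{1+F}},\qquad \eta_{i,T}=\mp\frac{\sum_{s\le T}f_su_{i,s}}{\sqrt{1+F}}.\tag{3.2}$$

The error accumulates past return shocks and is independent of the beta. Under either sign, $v_{i,T}$ is standard normal and independent of $x_{i,1},\dots,x_{i,T}$. The two models are therefore indistinguishable at date $T$.

### 3.4 Intuition for the algorithm

The lags in step I need not be valid instruments. The resulting bias is $-\langle\beta_t,r_t\rangle$, where

$$r_t=v_t-\Pi_tv_t$$

is the part of the ratio that the lags do not explain. After $k$ months, $v_t$ joins the regressors. Within a block, residuals at least $k$ months apart are therefore orthogonal. A fixed vector cannot have a large inner product with many orthogonal vectors of bounded length, so the squared biases have a bounded sum.

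Moving betas add to this sum at every time scale. Long scales dominate if $\alpha>1/2$, and short scales dominate if $\alpha<1/2$. At $\alpha=1/2$, all scales up to $\sqrt T$ months contribute equally.

## 4 Minimax Rates

### 4.1 The worst date and the average date

**Proposition 2.** *Suppose Assumptions 1–3 in the appendix hold, with $0<\alpha\le\infty$. For all $N\ge1$ and $T\ge\max(2,k)$,*

$$\mathcal R_{\max}\asymp\frac1N+\nu,\qquad
\mathcal R_{\rm avg}\asymp\frac1N+\begin{cases}\nu^2,&\alpha>1/2,\\ (\log T)^2/T,&\alpha=1/2,\\ T^{-2\alpha},&\alpha<1/2.\end{cases}$$

*Estimator (3.1) attains the rate for $\mathcal R_{\rm avg}$. The lower bounds hold in Gaussian models for every admissible path $(f_t)$. They remain valid if that path is known and a characteristic $z_i$ with $\mathbb E(\beta_{i,t}-z_i)^2\le\nu$ is observed.*

The characteristic in the last statement is a close proxy for beta, but it is not assumed to be exogenous. The statement shows that approximate spanning of the betas cannot simply replace JLN's exact spanning.

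At the transition, we can also determine the leading constant.

**Proposition 3.** *Suppose Assumptions 1–3 hold with $\alpha=1/2$ and $k=1$. For $N\ge T\ge2$,*

$$\frac{(\log T)^2}{4\pi^2T}\le\mathcal R_{\rm avg}\le\frac{(\log T+C)^2}{4\pi^2T},$$

*and (3.1) satisfies the upper bound.*

### 4.2 Confidence intervals and out-of-sample fit

The two risks correspond to JLN's two ways of assessing a forecast. A confidence interval must be valid at a given date. Appendix A.3 gives two indistinguishable models whose values of $g_t$ differ by at least $c\sqrt\nu$. In these models, an interval with uniform coverage $1-\tau$ contains both values with probability at least $1-2\tau$. No increase in $N$ removes this width.

Out-of-sample fit averages over dates. With known coefficients, the forecast $\rho_0+\rho_g\widehat g_t$ differs from its target by $\rho_g(\widehat g_t-g_t)$. A natural benchmark is $1/T$, the usual squared error from estimating the coefficients. If $N/T\to\infty$, then $\mathcal R_{\rm avg}=o(1/T)$ exactly when $\alpha>1/2$. For $\alpha=2$, not observing the betas adds $T^{-4/5}$ at the worst date but only $T^{-8/5}$ on average.

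## 5 Comparison with Return-Based Weights

A familiar alternative estimates betas from past returns and uses them as weights. This can attain the worst-date rate, but averaging over dates does not improve its guarantee.

**Proposition 4.** *Under the assumptions of Proposition 2, some model in $\mathcal P_\alpha$ has the following property. If $w_t\in\mathbb R^N$ is any function of the stock factor and the returns through date $t$, then*

$$\mathbb E(\langle w_t,v_t\rangle-g_t)^2\ge c\nu\qquad\text{for every }T<t\le2T.$$

This covers rolling regressions, principal components of returns, and networks trained on return histories. Estimator (3.1) escapes the bound because its weights also use past book-to-market ratios.

## 6 Conclusion

In our model, a large cross-section cannot fully replace a long time series. It can nevertheless make large errors rare, and we have found the optimal rates for both the worst date and the average date.

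The results concern one factor and do not cover estimation of the forecasting coefficients. For moving betas, our constructions make $\eta_{i,t}$ independent of the current beta only. We do not claim the same lower bounds when betas from every date are valid instruments.

## A Technical Appendix

### A.1 Technical Assumptions

Fix an integer $k\ge1$ and constants $c_0\in(0,1]$ and $C_0\ge25$. Let $\mathcal F_{i,t}$ be generated by $(x_{i,s},v_{i,s})_{s\le t}$ and $(\beta_{i,s})_{s\le t+1}$.

**Assumption 1 (DGP).** *The factor paths are nonrandom and the firms are i.i.d. Equations (2.1) and (2.2) hold, and $\mathbb E(u_{i,t}\mid\mathcal F_{i,t-1})=0$.*

**Assumption 2 (Bounds).** *(i) $\mathbb Ev_{i,t}^2\le1$. Each of $\mathbb E\beta_{i,t}^4$, $\mathbb Ev_{i,t}^4$ and $\mathbb E(u_{i,t}^4\mid\mathcal F_{i,t-1})$ is at most $C_0$. For $\max(0,t-k)\le s<t$,*
$$\mathbb E\big(\{v_{i,t}-\mathbb E(v_{i,t}\mid\mathcal F_{i,s})\}^4\mid\mathcal F_{i,s}\big)\le C_0 .$$
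*(ii) $|f_t|\le1$, and any $k$ consecutive dates include one with $|f_t|\ge c_0$.*

**Assumption 3 (Smoothness).** *If $\alpha<\infty$, let $q=\lceil\alpha\rceil-1$. Then $\beta_{i,t}=B_i(t/T)$, where $B_i:[0,2]\to L^2$ has derivatives of orders $1,\dots,q$ with norms at most $C_0$, and*
$$\|B_i^{(q)}(w)-B_i^{(q)}(w')\|_2\le|w-w'|^{\alpha-q}.$$
*If $\alpha=\infty$, the betas are constant over time and $q=0$.*

These conditions imply $|g_t|\le C_0$. We write $\alpha_1=\min(\alpha,1)$.

### A.2 Proof of Proposition 1

Example (3.2) bounds both minimax values below by $1/(1+F)$. It remains to bound the infinite sum. We drop the firm index.

Let $P_t$ be the $L^2$ projection onto the span of $1,x_1,\dots,x_t,v_1,\dots,v_{t-1}$, and set $\widehat g_t=\mathbb E[\beta P_tv_t]$. This quantity is known at date $t$, because

$$\mathbb E\beta=1,\qquad \mathbb E\beta x_s=\frac{f_s\,\mathbb Ex_1x_2}{f_1f_2},\qquad \mathbb E\beta v_s=\frac{\mathbb Ex_tv_s}{f_t}\quad(s<t).$$

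Let $\widehat\beta=1+\sum_{s\le T}f_s(x_s-f_s)/(1+F)$. Then

$$\beta-\widehat\beta=\frac{\beta-1-\sum_{s\le T}f_su_s}{1+F},\qquad \|\beta-\widehat\beta\|_2^2\le\frac1{1+F}.$$

The residuals $v_t-P_tv_t$ for $t\ge T$ have norm at most one. They are orthogonal to each other and to $\widehat\beta$. Hence $g_t-\widehat g_t=\mathbb E[(\beta-\widehat\beta)(v_t-P_tv_t)]$, and Bessel's inequality completes the proof. ∎

### A.3 Lower bounds in Propositions 2–4

**The common construction.** We describe one firm and take $N$ independent copies. Let $b$, $(u_t)$ and $(\zeta_j)_{j\in\mathbb Z}$ be independent standard normals. Set

$$z=1+b,\qquad\beta_t=z+\gamma_t,\qquad X_t=f_t\gamma_t+u_t,$$

where $\gamma_t$ is linear in $\zeta$ and has variance at most $\nu$. Thus $x_t=f_tz+X_t$. Each $v_t$ below is linear in $(b,\zeta,u_1,\dots,u_t)$ and has variance at most one. Define

$$g_t=\mathbb E\beta_tv_t,\qquad\lambda_t=\frac{\beta_t-1}{\operatorname{Var}\beta_t},\qquad\eta_t=v_t-\lambda_tg_t.$$

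Then (2.2) holds, $\eta_t$ is independent of $\beta_t$, and $u_t$ is independent of $\mathcal F_{t-1}$. The fourth moments in Assumption 2 are at most $25$. Only Assumption 3 remains to be checked.

For $\alpha=\infty$, take $\gamma_t=\zeta_0/\sqrt T$. Otherwise choose an even, bounded function $\psi\ge0$ on $[-\pi,\pi]$, and define for real $t$

$$\kappa(t)=\frac1{2\pi}\int\psi(\omega)e^{\mathrm it\omega}d\omega,\qquad\gamma_t=\sum_j\kappa(t-j)\zeta_j .$$

By Parseval's identity, $\mathbb E\gamma_t\gamma_s=(2\pi)^{-1}\int\psi^2e^{\mathrm i(t-s)\omega}d\omega$. Write $V=(2\pi)^{-1}\int\psi^2$ for the variance and $M=\sup\psi$. Since $|f_s|\le1$, sums over integer dates satisfy

$$\Big\|\sum_sw_sf_s\gamma_s\Big\|_2\le M|w|.\tag{A.1}$$

The Hölder condition in Assumption 3 becomes

$$\frac1{2\pi}\int4\sin^2(h\omega/2)\,\omega^{2q}\psi^2\,d\omega\le T^{-2\alpha}h^{2(\alpha-q)}\qquad(h>0).\tag{A.2}$$

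Since $|\sin(y/2)|\le|y|^{\alpha-q}$, a sufficient condition is $(2/\pi)\int|\omega|^{2\alpha}\psi^2\le T^{-2\alpha}$. We use three choices of $\psi$, each with $V\le\nu$.

(a) For any $\alpha<\infty$, take $\psi=\frac12\mathbf 1\{|\omega|\le\nu\}$. The sufficient condition holds because $\nu^{2\alpha+1}=T^{-2\alpha}$. For $1\le j\le q$, the $j$th derivative of $B$ has squared norm at most $T^{2j}\nu^{2j+1}\le1$. Here $M=1/2$, $\kappa(0)=\nu/(2\pi)$ and $V=\nu/(4\pi)$.

(b) For $\alpha=1/2$, take $\psi=(1+T\omega^2)^{-1/2}$. Condition (A.2) follows from $(2\pi)^{-1}\int_{\mathbb R}4\sin^2(h\omega/2)\omega^{-2}d\omega=h$. Here

$$M=1,\qquad V\le\frac1{2\sqrt T},\qquad\kappa(0)=\frac{\operatorname{arsinh}(\pi\sqrt T)}{\pi\sqrt T}\ge\frac{\log(2\pi\sqrt T)}{\pi\sqrt T}.$$

(c) For $\alpha<1/2$, take $\psi\equiv T^{-\alpha}/4$. The sufficient condition holds because $\pi^{2\alpha}<4$. Here $\kappa(0)=M=T^{-\alpha}/4$ and $V=M^2$.

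**The worst date.** Use (a), or the constant $\gamma_t$ if $\alpha=\infty$. Let $X=(X_1,\dots,X_t)'$ and $\Omega_t=\operatorname{Var}(\gamma_t\mid X)$. In case (a), $\operatorname{Var}X\succeq I$ and (A.1) give

$$\Omega_t\ge V-|\operatorname{Cov}(X,\gamma_t)|^2\ge(1-M^2)V\ge c\nu.$$

In the constant case, $\Omega_t=(T+\sum_{s\le t}f_s^2)^{-1}\ge\nu/3$. The variable

$$\delta_t=\{\gamma_t-\mathbb E(\gamma_t\mid X)\}/\sqrt{\Omega_t}$$

is standard normal and independent of $(z,x_1,\dots,x_t)$. It satisfies $\mathbb E\beta_t\delta_t=\sqrt{\Omega_t}$.

Set $v_t=\pm\delta_t$ at one date $t>T$, and $v_s=0$ at all other dates. The data through $t$ have the same law under both signs, while $g_t=\pm\sqrt{\Omega_t}$. Every estimator therefore has risk at least $\Omega_t$ under one sign. This proves

$$\mathcal R_{\max}\ge c\nu,\qquad \mathcal R_{\rm avg}\ge c\nu/T.$$

The second inequality is the required $T^{-2}$ bound for $\alpha=\infty$.

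**Proof of Proposition 4.** Set $v_t=\delta_t$ at every date. Given all returns through $t$, the statistic $\langle w_t,v_t\rangle$ has mean zero, whereas $g_t=\sqrt{\Omega_t}$. Its risk is at least $\Omega_t\ge c\nu$. ∎

**The average date.** Let $\alpha<\infty$, and define

$$\mathcal G_t=\sigma(X_1,\dots,X_t,\zeta_1,\dots,\zeta_{t-1}),\qquad\widetilde\zeta_t=\zeta_t-\mathbb E(\zeta_t\mid\mathcal G_t).$$

For signs $\sigma_t\in\{-1,1\}$ common to all firms, set $v_t=\sigma_t\widetilde\zeta_t$. Then $g_t=\sigma_t\theta_t$, where $\theta_t=\mathbb E\gamma_t\widetilde\zeta_t$.

The centered normal variable $\widetilde\zeta_t$ is independent of $(z,\mathcal G_t)$, which determines $x_1,\dots,x_t$ and $v_1,\dots,v_{t-1}$. Reversing $\sigma_t$ therefore leaves the law of the data through date $t$ unchanged, whatever the other signs. Averaging the risk over all sign sequences gives

$$\mathcal R_{\rm avg}\ge\frac1T\sum_{t=T+1}^{2T}\theta_t^2.\tag{A.3}$$

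We claim that

$$\theta_t\ge\kappa(0)-MV.\tag{A.4}$$

Let $\gamma_s^\circ$ be $\gamma_s$ with the terms in $\zeta_1,\dots,\zeta_{t-1}$ removed, and let $X_s^\circ=f_s\gamma_s^\circ+u_s$ for $s\le t$. The field $\mathcal G_t$ is generated by $X^\circ$ and $\zeta_1,\dots,\zeta_{t-1}$. The latter variables are independent of $(X^\circ,\zeta_t)$. Hence

$$\mathbb E(\zeta_t\mid\mathcal G_t)=w'X^\circ,\qquad w=(\operatorname{Var}X^\circ)^{-1}\operatorname{Cov}(X^\circ,\zeta_t).$$

Since $\operatorname{Var}X^\circ\succeq I$, we have $|w|^2\le\sum_s\kappa(s-t)^2\le V$. Removing independent terms reduces variance, so (A.1) also holds for $\gamma^\circ$. Thus

$$|\mathbb E\gamma_tw'X^\circ|=\Big|\mathbb E\gamma_t\sum_sw_sf_s\gamma_s^\circ\Big|\le\sqrt V\,M|w|\le MV,$$

which proves (A.4).

Choice (a) now gives $\theta_t\ge3\nu/(8\pi)$, and choice (c) gives $\theta_t\ge T^{-\alpha}/8$. Choice (b) gives

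$$\theta_t\ge\frac{\frac12\log T+\log(2\pi)-\pi/2}{\pi\sqrt T}\ge\frac{\log T}{2\pi\sqrt T}.$$

By (A.3), these are the three terms in $T$ in Proposition 2 and the lower bound in Proposition 3.

The ratios in this example can also be made persistent. For $|\phi|<1$, take $v_0=0$ and $v_t=\phi v_{t-1}+\sqrt{1-\phi^2}\,\sigma_t\widetilde\zeta_t$. The same argument gives (A.3) with its right side multiplied by $1-\phi^2$.

**The term $1/N$.** Take $\gamma_t=0$ and $v_t=(\sigma_tb/\sqrt N+\zeta_t)/2$, so that $g_t=\sigma_t/(2\sqrt N)$. Two $N$-firm models that differ in one sign have Kullback–Leibler divergence $2$, even with $z$ observed. The error probabilities of any test between them sum to at least $e^{-2}/2$ (Tsybakov, 2009, Lemma 2.6). Averaging over signs gives $\mathcal R_{\max}\ge\mathcal R_{\rm avg}\ge c/N$.

Taking the larger of the bounds in $N$ and in $T$ completes the lower bounds. ∎

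### A.4 Three lemmas

The first lemma accounts for replacing $f_s$ by $\bar x_s$.

**Lemma 1.** *Fix $t$, a set $S$ of $n$ dates, and nonrandom vectors $p_s$ with $|p_s|\le C$ and $n^{-1}\sum_Sf_s^2p_sp_s'\succeq cI$. Let $Y_s$ be random variables with $|Y_s|\le\|x_s\|\|v_t\|$. Let $\widetilde g$ be the first coefficient in the least squares regression of $Y_s$ on $f_sp_s$. Let $\widehat g$ be the same coefficient for the regressors $\bar x_sp_s$, truncated to $[-C_0,C_0]$ and set to zero if undefined. There is an event $E$, on which $\|v_t\|+\|\beta_t\|\le C$, such that*

$$\|\widehat g-g_t\|_2\le\big\|(\widetilde g-\langle\beta_t,v_t\rangle)\mathbf 1_E\big\|_2+C/\sqrt N .$$

*Proof.* Let $\Delta^2=n^{-1}\sum_S(\bar x_s-f_s)^2$. Since $\mathbb Ex_{i,s}=f_s$, we have $\mathbb E\Delta^2\le C/N$. Each of $\|v_t\|^2$, $\|\beta_t\|^2$ and $n^{-1}\sum_S\|x_s\|^2$ averages $N$ i.i.d. variables with bounded second moments.

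Let $E$ be the event that these three averages are below a large constant and that $\Delta$ is below a small constant. Chebyshev's inequality gives $P(E^c)\le C/N$. On $E$, the Cauchy–Schwarz inequality shows that the replacement changes the normalized Gram matrix and cross-moment by at most $C\Delta$. The Gram matrix remains bounded below and the cross-moment is bounded, so the coefficient changes by at most $C\Delta$.

Truncation cannot increase the error, and it bounds the error by $2C_0$ on $E^c$. Finally, $\|\langle\beta_t,v_t\rangle-g_t\|_2\le C/\sqrt N$. ∎

The second lemma is a standard local polynomial bound. Fix integers $T\le t_1\le2T$ and $\ell\le1/\nu$. Let $S=\{s:t_1-\ell<s\le t_1-k\}$, and let $p_s$ have entries $p_{s,j}=((s-t_1)/\ell)^j$ for $0\le j\le q$. Taylor expansion at $t_1$ gives

$$\beta_s=\sum_{j=0}^qp_{s,j}a_j+R_s,\qquad a_0=\beta_{t_1},\quad R_{t_1}=0,$$

with $a_j,R_s\in\mathbb R^N$.

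**Lemma 2.** *There is a constant $\ell_0$ such that the following hold for $\ell\ge\ell_0$.*

*(i) $\ell^{-1}\sum_Sf_s^2p_sp_s'\succeq cI$.*

*(ii) The firm-by-firm least squares coefficients $\widehat a_j$ of $x_s$ on $f_sp_s$, $s\in S$, lie in the span of $\{x_s:s\in S\}$ and satisfy $\mathbb E\|\widehat a_j-a_j\|^2\le C/\ell$.*

*(iii) For dates $s,t$ within $\ell$ of $t_1$, $\mathbb E\|R_t-R_s\|^2\le d^2|t-s|^{2\alpha_1}$. Here $d=T^{-\alpha}\ell^{\alpha-\alpha_1}$, or $d=0$ if $\alpha=\infty$.*

*Proof.* (i) From each group of $k$ consecutive dates, keep one with $|f_s|\ge c_0$. The resulting sum dominates $c_0^2/k$ times a Riemann sum for the Gram matrix of $1,w,\dots,w^q$ on $[-1,0]$. That matrix is positive definite, and the approximation error is $O(1/\ell)$.

(ii) Taylor's theorem gives $\mathbb E\|R_s\|^2\le(\ell/T)^{2\alpha}\le1/\ell$ if $\alpha<\infty$, and $R_s=0$ if $\alpha=\infty$. By (i), $\widehat a_j-a_j=\sum_Sw_{j,s}(f_sR_s+u_s)$ with nonrandom weights $|w_{j,s}|\le C/\ell$. The $u_{i,s}$ are uncorrelated over time, so the bound follows.

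(iii) For $\alpha\le1$, this is Assumption 3. For $1<\alpha<\infty$, the derivative of the remainder in rescaled time has norm at most $(\ell/T)^{\alpha-1}$. Integrate it over an interval of length $|t-s|/T$. ∎

The third lemma bounds the bias due to moving betas.

**Lemma 3.** *Let $R_0=0,R_1,\dots,R_n$ be random vectors with $\mathbb E\|R_t-R_s\|^2\le d^2|t-s|^{2\alpha_1}$. Let $e_1,\dots,e_n$ be random vectors, arbitrarily dependent on the $R_t$, such that $\sum_t\langle a,e_t\rangle^2\le k\|a\|^2$ for every $a$ and every realization. Put $Q=(\mathbb E\sum_t\langle R_t,e_t\rangle^2)^{1/2}$. Then*

$$Q\le d\sqrt{kn}\sum_{j\ge0:\,2^j\le n}2^{j(\alpha_1-1/2)}.\tag{A.5}$$

*If $\alpha_1=1/2$ and $k=1$, then*

$$Q\le d\sqrt n\,(\log n+C)/\pi.\tag{A.6}$$

*Proof.* Let $t_{(j)}=2^j\lfloor t/2^j\rfloor$, so that $R_t=\sum_j(R_{t_{(j)}}-R_{t_{(j+1)}})$. The $j$th term is either zero or one of the increments $R_{m2^j}-R_{(m-1)2^j}$ with $1\le m\le n/2^j$. Applying the hypothesis on the $e_t$ to each increment gives

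$$\mathbb E\sum_t\langle R_{t_{(j)}}-R_{t_{(j+1)}},e_t\rangle^2\le k\,(n/2^j)\,d^2\,2^{2j\alpha_1}.$$

Minkowski's inequality yields (A.5).

For (A.6), we may assume $n\ge2$. Let $\widetilde R_t=R_t-(t/n)R_n$, extend it with period $n$, and write

$$\widetilde R_t=\sum_{j=0}^{n-1}A_je^{2\pi\mathrm ijt/n}.$$

The terms $(t/n)R_n$ and $A_0$ together contribute at most $3d\sqrt n$ to $Q$. The hypothesis on the $e_t$ extends to complex vectors by taking real and imaginary parts. With the Cauchy–Schwarz inequality, it gives

$$\sum_t\Big|\sum_{j=1}^{n-1}\langle A_j,e_t\rangle e^{2\pi\mathrm ijt/n}\Big|^2\le\Big(\sum_{j=1}^{n-1}\frac1{j(n-j)}\Big)\Big(\sum_{j=1}^{n-1}j(n-j)\|A_j\|^2\Big).\tag{A.7}$$

The first factor is at most $2(\log n+1)/n$. For the second, apply Parseval's identity to the indicator of $j$ consecutive residues and to the increments of $\widetilde R$:

$$j(n-j)=\sum_{h=1}^{n-1}\frac{\sin^2(\pi jh/n)}{\sin^2(\pi h/n)},\qquad
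D_h:=\frac1n\sum_{t=0}^{n-1}\|\widetilde R_{t+h}-\widetilde R_t\|^2=4\sum_j\sin^2(\pi jh/n)\|A_j\|^2 .$$

The second factor therefore equals $\sum_{h=1}^{n-1}D_h/\{4\sin^2(\pi h/n)\}$, and $D_h=D_{n-h}$.

Let $h\le n/2$. If $t+h\le n$, then $\widetilde R_{t+h}-\widetilde R_t+(h/n)R_n$ equals $R_{t+h}-R_t$, whose mean squared norm is at most $d^2h$. For the fewer than $h$ remaining values of $t$, it equals $(R_n-R_t)+R_{t+h-n}$, whose mean squared norm is at most $2d^2h$. Hence

$$\mathbb ED_h\le\big(d\sqrt{h(1+h/n)}+dh/\sqrt n\big)^2\le d^2h\,(1+C\sqrt{h/n}).$$

Also $\sin^{-2}(\pi h/n)\le\{n/(\pi h)\}^2(1+Ch/n)$. The second factor in (A.7) thus has expectation at most

$$2\sum_{h\le n/2}\frac{d^2n^2}{4\pi^2h}\big(1+C\sqrt{h/n}\big)\le\frac{d^2n^2}{2\pi^2}(\log n+C).$$

Multiplying the two factors and taking square roots proves (A.6). ∎

### A.5 Upper bounds in Propositions 2 and 3

Each argument below uses a window length $\ell$. If $\ell<\ell_0$, then $N$ or $T$ is bounded by a constant, and the claim follows from truncation. We therefore assume $\ell\ge\ell_0$.

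**The worst date.** Apply Lemma 2 with $t_1=t$ and $\ell=\lfloor1/\nu\rfloor$. Use the estimator of Lemma 1 with $Y_s=\langle x_s,v_t\rangle$, so that $\widetilde g=\langle\widehat a_0,v_t\rangle$. On $E$,

$$|\widetilde g-\langle\beta_t,v_t\rangle|\le C\|\widehat a_0-a_0\|.$$

The risk is therefore at most $C(\nu+1/N)$.

**The average date: sampling error.** Estimator (3.1) has the form in Lemma 1, with $p_s=1$ and $Y_s=\langle x_s,\Pi_tv_t\rangle$ for $t-k<s\le t$. On these dates, let $w_s=f_s/\sum_{s'}f_{s'}^2$. Then $|w_s|\le c_0^{-2}$ and

$$\widetilde g-\langle\beta_t,v_t\rangle=-\langle\beta_t,r_t\rangle+\sum_sw_sf_s\langle\beta_s-\beta_t,\Pi_tv_t\rangle+\sum_sw_s\langle u_s,\Pi_tv_t\rangle.\tag{A.8}$$

On $E$, the middle term has $L^2$ norm at most $CT^{-\alpha_1}$.

For the last term, fix $s$ and condition on all the $\mathcal F_{i,s-1}$. The matrix $\Pi=\Pi_t$ is then fixed, and the firms remain independent. Write $v_t=m+\xi$, where $m$ is the conditional mean. Then

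$$N\langle u_s,\Pi v_t\rangle=\sum_iu_{i,s}(\Pi m)_i+\sum_i\Pi_{ii}u_{i,s}\xi_i+\sum_{i\ne j}\Pi_{ij}u_{i,s}\xi_j .$$

By Assumption 2, the three conditional second moments are at most $C|m|^2$, $C(\operatorname{tr}\Pi)^2$ and $C\sum_{i,j}\Pi_{ij}^2=C\operatorname{tr}\Pi$. Since $\mathbb E|m|^2\le N$ and $\operatorname{tr}\Pi\le4L\le4\sqrt N$, the last term of (A.8) has $L^2$ norm at most $C/\sqrt N$.

For the first term, let $e_t=r_t/\|r_t\|$, with $e_t=0$ if $r_t=0$. Since $\|r_t\|\le\|v_t\|$, on $E$ we have

$$|\langle\beta_t,r_t\rangle|\le|\langle\beta_t,e_t\rangle|+C(\|v_t\|-1)_+ .$$

Because $\mathbb E\|v_t\|^2\le1$, we also have $\mathbb E(\|v_t\|-1)_+^2\le\operatorname{Var}(\|v_t\|^2)\le C/N$. Lemma 1 now gives

$$\|\widehat g_t-g_t\|_2\le\|\langle\beta_t,e_t\rangle\|_2+C(N^{-1/2}+T^{-\alpha_1}).\tag{A.9}$$

**The average date: accumulated bias.** If $t$ and $t'\ge t+k$ are in the same block, then $r_t$ lies in the range of $\Pi_{t'}$, so $e_t\perp e_{t'}$. Bessel's inequality on each residue class modulo $k$ gives

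$$\sum_{t\in\text{block}}\langle a,e_t\rangle^2\le k\|a\|^2\qquad\text{for all }a\in\mathbb R^N.\tag{A.10}$$

Let $\ell=\min(L,\lfloor1/\nu\rfloor)$. For the analysis only, divide each block into intervals $J=\{t_1+1,\dots,t_1+n\}$ of length $n=\ell$, the last possibly shorter. There are at most $4T/\ell$ intervals, and their lengths sum to $T$.

Apply Lemma 2 at $t_1$. For $t\in J$ and $s\in S$, the vector $x_s$ lies in the range of $\Pi_t$. Hence $e_t\perp\widehat a_j$, and

$$\langle\beta_t,e_t\rangle=\sum_jp_{t,j}\langle a_j-\widehat a_j,e_t\rangle+\langle R_t,e_t\rangle .$$

By (A.10) and Lemma 2(ii), the expected squares of the first term sum to at most $C/\ell$ over $J$. Their average over all $T$ dates is thus at most $C/\ell^2$. Since $1/\ell\le C(N^{-1/2}+\nu)$, (A.9) and Minkowski's inequality yield

$$\Big(\frac1T\sum_t\mathbb E(\widehat g_t-g_t)^2\Big)^{1/2}\le U+C(N^{-1/2}+\nu+T^{-\alpha_1}),\qquad U^2=\frac1T\sum_t\mathbb E\langle R_t,e_t\rangle^2,\tag{A.11}$$

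where $R_t$ is the remainder for the interval containing $t$.

If $\alpha=\infty$, then $U=0$. Otherwise, apply (A.5) on each interval, with $d$ from Lemma 2(iii):

$$U\le\begin{cases}CT^{-\alpha}\ell^{\alpha-1/2}\le C\nu,&\alpha>1/2,\\ CT^{-1/2}\log T,&\alpha=1/2,\\ CT^{-\alpha},&\alpha<1/2.\end{cases}$$

Moreover, $T^{-\alpha_1}\le\nu$ if $\alpha\ge1/2$, and $\nu\le T^{-\alpha}$ if $\alpha\le1/2$. Substitution in (A.11) proves Proposition 2.

For Proposition 3, we have $d=\nu=T^{-1/2}$ and $\ell\le\sqrt T$. Applying (A.6) on each interval gives

$$U\le\frac{\log T+C}{2\pi\sqrt T}.$$

When $N\ge T$, the remaining terms in (A.11) are at most $C/\sqrt T$. This completes the proof. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica 62*, 657–681.

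Bernstein, A., L. R. Goldberg, N. Gunther, A. N. Kercheval, T. Lan, Y. Lin, and D. Yao (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

Cesa-Bianchi, N., P. M. Long, and M. K. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks 7*, 604–619.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Fan, J., Y. Liao, and W. Wang (2016). Projected principal component analysis in factor models. *Annals of Statistics 44*, 219–254.

Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988). Estimating vector autoregressions with panel data. *Econometrica 56*, 1371–1395.

Jacobsen, A. and F. Orabona (2024). An equivalence between static and dynamic regret minimization. *Advances in Neural Information Processing Systems 37*.

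Jagannathan, R., Y. Liao, and A. Neuhierl. Robust stock index return predictions using deep learning. Working paper.

Jegadeesh, N., J. Noh, K. Pukthuanthong, R. Roll, and J. Wang (2019). Empirical tests of asset pricing models with individual assets: Resolving the errors-in-variables bias in risk premium estimation. *Journal of Financial Economics 133*, 273–298.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications 14*, 1152–1167.

Menchoff, D. (1923). Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae 4*, 82–105.

Polk, C., S. Thompson, and T. Vuolteenaho (2006). Cross-sectional forecasts of the equity premium. *Journal of Financial Economics 81*, 101–141.

Rademacher, H. (1922). Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen 87*, 112–138.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics 8*, 1348–1360.

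Su, L. and X. Wang (2017). On time-varying factor models: Estimation and testing. *Journal of Econometrics 198*, 84–101.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
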